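# A SHORT PROOF OF THE QUERY-INDEPENDENT DISTORTION BOUND FOR FIXED-DIMENSIONAL ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed-Dimensional Encoding (FDE) replaces the MaxSim score of multi-vector retrieval by a single inner product. AC-FDE selects FDE repetitions using a query-independent bound on the gap between the FDE score and a bucket-local proxy. A companion theorem shows that this proxy is close to MaxSim. The existing proofs rely on Johnson–Lindenstrauss concentration, Hoeffding's lemma, McDiarmid's inequality and polarization. We derive each theorem from one deterministic inequality and one application of the same elementary lemma, without citing any concentration result. The argument also strengthens both statements: the projection dimension no longer depends on the query length, and the occupancy bound improves to a bucket-radius bound.

## 1 INTRODUCTION

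Multi-Vector Retrieval (MVR), introduced by ColBERT [12], represents a text by one vector per token and ranks documents by the **MaxSim score**. MUVERA [5] reduces this to single-vector search. Each of its **repetitions** hashes the tokens into buckets, averages the document tokens in each bucket, and applies a random projection.

AC-FDE [3] keeps the repetitions that lose least in the averaging step. Its stated main contribution rests on a **query-independent distortion bound** [3, Theorem 4.2], which we therefore regard as its main theorem. This bound compares the FDE score with a proxy, and it concerns MaxSim only through the **proxy theorem** [3, Theorem 4.1]. We prove both. The results of [3] on PCA compression are separate and are not treated here.

Three observations shorten the argument. First, the hash and the projection both produce **averages of independent light-tailed terms**, so one estimate covers both. Second, every error of interest is bounded by a **mean of maxima**, whose exponential moment is controlled by convexity alone. Third, **subtracting the bucket centroid before projecting** reduces the occupancy factor to the triangle inequality.

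**Contribution** We give self-contained proofs of both theorems at full strength, with explicit constants and weaker hypotheses. The probabilistic devices are classical and are credited in §6. Our contribution is the reduction of both theorems to a single estimate.

## 2 PRELIMINARIES

### 2.1 Multi-vector Retrieval

A query $Q$ and a document $P$ are finite nonempty sets of unit vectors in $\mathbb R^d$, with score

$$\mathrm{MaxSim}(Q,P)=\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle .$$

We write $\operatorname{avg}_q$ for $|Q|^{-1}\sum_{q\in Q}$, and $\theta(q,p)\in[0,\pi]$ for the angle between $q$ and $p$. Logarithms are natural.

### 2.2 One Repetition of the Fixed-Dimensional Encoding

We fix a repetition and omit its index.

1. **Partitioning.** A map $\phi$ gives each vector a $k$-bit signature, and the tokens of $P$ with signature $b$ form bucket $b$. For each $b$, a fixed rule chooses a nonempty bucket nearest to $b$ in Hamming distance. Let $\mathcal B(q)\subseteq P$ be the bucket chosen for $\phi(q)$, and let $h(q,p)$ be the Hamming distance between $\phi(q)$ and $\phi(p)$. Then
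$$h(q,p)\le h(q,p')\qquad\text{for all }p\in\mathcal B(q),\ p'\in P. \tag{1}$$

2. **Aggregation.** If bucket $b$ is nonempty, $\tilde p_b$ is its centroid. Otherwise $\tilde p_b$ is a *surrogate*, that is, a token of the bucket chosen for $b$. Query tokens with the same signature are summed.

3. **Projection.** The aggregates are mapped by $\psi(x)=Sx/\sqrt{d_{\mathrm{proj}}}$, where $S\in\{\pm1\}^{d_{\mathrm{proj}}\times d}$ has independent uniform entries. Concatenation gives $F(Q)$ and $F(P)$.

By linearity, the normalized FDE score is

$$\mathrm{FDE}(Q,P):=\frac{\langle F(Q),F(P)\rangle}{|Q|}=\operatorname{avg}_q\big\langle\psi(q),\psi(\tilde p_{\phi(q)})\big\rangle. \tag{2}$$

Under **SimHash** [4], bit $j$ of $\phi(x)$ is $\mathbf 1[\langle g_j,x\rangle>0]$, for independent standard Gaussian vectors $g_1,\dots,g_k$. Each bit separates $q$ from $p$ with probability $\theta(q,p)/\pi$ [6]. Indeed, the component of $g_j$ in a plane containing $q$ and $p$ has uniform direction, and the separating directions form two arcs of length $\theta(q,p)$.

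## 3 PROOF OVERVIEW

Call a random variable an **$\ell$-average** if it is the mean of at least $\ell$ independent copies of some $W$ with $\mathbb E e^{|W|/4}\le3$. Appendix A shows that a mean of maxima of centered $\ell$-averages is small with high probability, however those averages depend on one another. It also checks that projected inner products are $d_{\mathrm{proj}}$-averages. Appendices B and C then bound the error in each theorem by one such mean of maxima.

## 4 GUARANTEES FOR REPETITION SELECTION

### 4.1 Accuracy of the Proxy Score

The proxy of [3] replaces the bucket average by a bucket maximum:

$$\overline{\mathrm{MaxSim}}(Q,P)=\sum_{q\in Q}\max_{p\in\mathcal B(q)}\langle\psi(q),\psi(p)\rangle .$$

**Theorem 4.1.** *Let $\phi$ be SimHash and let $\epsilon,\delta\in(0,1)$. If*

$$\min\{k,d_{\mathrm{proj}}\}\ge\frac{512}{\epsilon^2}\log\frac{3|P|}{\delta},$$

*then, with probability at least $1-\delta$,*

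$$\frac{\big|\mathrm{MaxSim}(Q,P)-\overline{\mathrm{MaxSim}}(Q,P)\big|}{|Q|}\le\epsilon .$$

Appendix B contains the proof. Theorem 4.1 of [3] draws the same conclusion from $k\ge C\epsilon^{-2}\log(4|P|/\delta)$ and $d_{\mathrm{proj}}\ge C\epsilon^{-2}\log(8|Q||P|/\delta)$, for a sufficiently large universal $C$. It therefore follows with $C=512$.

### 4.2 The Distortion Bound

Let $d^{\max}\ge1$ be the size of the largest bucket of $P$. Let $c(p)$ be the centroid of the bucket containing $p$. Define the *bucket radius* and the *distortion* by

$$\rho=\max_{p\in P}\|p-c(p)\|,\qquad \Delta=\frac{\overline{\mathrm{MaxSim}}(Q,P)}{|Q|}-\mathbb E_{\mathrm{surr}}[\mathrm{FDE}(Q,P)].$$

Here $\mathbb E_{\mathrm{surr}}$ averages over uniformly chosen surrogates, with $\phi$ and $\psi$ held fixed.

**Theorem 4.2 (Main theorem).** *Fix any $\phi$ and let $\epsilon,\delta\in(0,1)$. If*

$$d_{\mathrm{proj}}\ge\frac{128}{\epsilon^2}\log\frac{d^{\max}}{\delta},$$

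*then, with probability at least $1-\delta$ over $\psi$,*

$$0\le\Delta\le(1+\epsilon)\rho\le2(1+\epsilon)\Big(1-\frac1{d^{\max}}\Big).$$

Appendix C contains the proof. Theorem 4.2 of [3] asserts the outer bounds when $d_{\mathrm{proj}}\ge C\epsilon^{-2}\log(2(|Q|+|P|)/\delta)$. Since $d^{\max}\le|P|$, it follows with $C=128$.

**Remark 1.** *The hypothesis, like the bound, now depends only on the document. As in [3], the probability statement holds for each fixed query, not for all queries simultaneously.*

**Remark 2.** *Take $Q=\{x\}$ and place $P=\{x,-x\}$ in one bucket. Then $\Delta=\|\psi(x)\|^2$, and the occupancy bound reads $\|\psi(x)\|^2\le1+\epsilon$. Theorem 4.2 thus contains the upper tail of the Johnson–Lindenstrauss (JL) lemma. Citing that lemma would assume the theorem's probabilistic content, so we do not use it.*

## 5 COMPARISON WITH THE EXISTING PROOFS

The only earlier proofs of these two theorems known to us are in Appendices B and D of [3]. Table 1 compares them with ours.

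| | Proofs in [3] | This paper |
|---|---|---|
| Concentration results assumed | JL norm concentration, Hoeffding's lemma, McDiarmid's inequality | None |
| Theorem 4.1 | Bound the expected hash error and concentrate around it; apply JL to all $q\pm p$ and polarize; intersect the two events | Inequality (4) and one use of Lemma A.1 |
| Theorem 4.2 | Apply JL to all tokens and condition on that event; use Cauchy–Schwarz and a maximum–mean lemma | Identity (5) and one use of Lemma A.1 |
| Size inside the logarithm for $d_{\mathrm{proj}}$, Theorem 4.1 | $8\lvert Q\rvert\lvert P\rvert$ | $3\lvert P\rvert$ |
| Size inside the logarithm for $d_{\mathrm{proj}}$, Theorem 4.2 | $2(\lvert Q\rvert+\lvert P\rvert)$ | $d^{\max}$ |

Table 1: Ingredients and hypotheses of the two arguments.

The saving in length is largest for Theorem 4.1. The proof of Theorem 4.2 in [3] is already brief once JL is granted. There, our gain is that neither JL nor a separate gap lemma is needed, and the conclusion is stronger. We have not optimized constants: for $k$, the proof in [3] gives $16\pi^2$, which is smaller than our $512$.

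## 6 RELATED WORK

**Fixed-dimensional encodings** The two theorems in their original form, the proxy, and the use of linearity to average out surrogates are due to [3]. The comparison of angles through (1) is also taken from [3] and goes back to MUVERA [5]. We refer throughout to the corrected version of [5]; the correction is discussed in [9]. Lower bounds on the dimension of any single-vector approximation to MaxSim appear in [9; 10]. Writing a token as a centroid plus a residual is familiar from retrieval engines such as PLAID [13]. Agarwal et al. [2] note that the loss from centroid pooling depends on the spread of a cluster along the query direction.

**Concentration and random projections** The JL lemma for sign matrices is due to Achlioptas [1], and Kabán [11] studies projected inner products directly. The auxiliary Gaussian in Lemma A.2 is a known device; see [8; 7]. Lemma A.1 combines two textbook arguments: the Taylor estimate behind Bernstein's inequality, and the bound on a maximum of exponentials by their sum [14, Chapter 2]. The second also appears in [3, Lemma B.2], where it bounds an expectation before McDiarmid's inequality is applied. Applying Markov's inequality to the exponential moment itself makes that further stage unnecessary.

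## 7 CONCLUSION

The distortion bound of AC-FDE and its companion proxy theorem follow from one elementary estimate for a mean of maxima. This removes the query length from their hypotheses and shows that the distortion is controlled by the bucket radius. We have not tested whether the radius is a better selection score in practice.

## 8 AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been refereed or machine-checked.

## A A TAIL BOUND FOR A MEAN OF MAXIMA

Recall that an $\ell$-average is the mean of $m\ge\ell$ independent copies of some $W$ with $\mathbb Ee^{|W|/4}\le3$. Its negative is also an $\ell$-average.

**Lemma A.1 (Mean of maxima).** *For each $q\in Q$, let $\mathcal Y_q$ be a fixed nonempty family of at most $n$ $\ell$-averages. The dependence between different averages is arbitrary. Then, for $a\in(0,1)$,*

$$M:=\operatorname{avg}_q\max_{Y\in\mathcal Y_q}(Y-\mathbb EY)\qquad\text{satisfies}\qquad\Pr(M>a)\le n\,e^{-\ell a^2/128}.$$

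*Proof.* For $u\in[0,1]$ and real $w$, the exponential series gives $e^{uw}\le1+uw+u^2(e^{|w|}-1)$. Hence

$$\mathbb Ee^{uW/4}\le1+u\,\mathbb EW/4+2u^2\le e^{u\,\mathbb EW/4+2u^2}.$$

Put $\lambda=a\ell/64$. For an average $Y$ of $m\ge\ell$ copies, take $u=4\lambda/m\le1$ and multiply over the copies:

$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{2mu^2}\le e^{32\lambda^2/\ell}=e^{\lambda a/2}.$$

By convexity, and because a maximum of positive numbers is at most their sum,

$$e^{\lambda M}\le\operatorname{avg}_q\sum_{Y\in\mathcal Y_q}e^{\lambda(Y-\mathbb EY)}.$$

Thus $\mathbb Ee^{\lambda M}\le ne^{\lambda a/2}$. Markov's inequality gives $\Pr(M>a)\le ne^{-\lambda a/2}=ne^{-\ell a^2/128}$. □

**Lemma A.2 (Projected inner products).** *If $\|x\|,\|y\|\le1$, then $\langle\psi(x),\psi(y)\rangle$ is a $d_{\mathrm{proj}}$-average with expectation $\langle x,y\rangle$.*

*Proof.* It is the mean of $W=\langle s,x\rangle\langle s,y\rangle$ over the rows $s$ of $S$, and $\mathbb EW=\langle x,y\rangle$. Let $g\sim N(0,1)$ be independent of $s$. Using $\mathbb Ee^{gz}=e^{z^2/2}$ and $\cosh z\le e^{z^2/2}$,

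$$\mathbb Ee^{\langle s,x\rangle^2/4}=\mathbb Ee^{g\langle s,x\rangle/\sqrt2}=\mathbb E\prod_{j=1}^d\cosh\frac{gx_j}{\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

The same holds for $y$. Since $|W|\le\max\{\langle s,x\rangle^2,\langle s,y\rangle^2\}$, we obtain $\mathbb Ee^{|W|/4}\le2\sqrt2<3$. □

## B PROOF OF THEOREM 4.1

*Proof.* **Step 1: The averages.** Let $\ell=\min\{k,d_{\mathrm{proj}}\}$. For each $q$, fix $p_q^\star\in P$ maximizing $\langle q,\cdot\rangle$. For $p\in P$, set

$$Z_{q,p}=\langle\psi(q),\psi(p)\rangle,\qquad H_{q,p}=\frac\pi k\big(h(q,p_q^\star)-h(q,p)\big).$$

By Lemma A.2, $Z_{q,p}$ is an $\ell$-average with expectation $\langle q,p\rangle$. The variable $H_{q,p}$ is the mean of $k$ independent, identically distributed terms in $\{0,\pm\pi\}$. Since $e^{\pi/4}<3$, it is also an $\ell$-average, and its expectation is $\theta(q,p_q^\star)-\theta(q,p)$. Define

$$\mathcal Y_q=\{Z_{q,p},\,-Z_{q,p},\,H_{q,p}:p\in P\},\qquad M_q=\max_{Y\in\mathcal Y_q}(Y-\mathbb EY).$$

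**Step 2: A pointwise bound.** If $p\in\mathcal B(q)$, then $H_{q,p}\ge0$ by (1). As $p_q^\star$ minimizes the angle to $q$ and the cosine is 1-Lipschitz,

$$0\le\langle q,p_q^\star\rangle-\langle q,p\rangle\le\theta(q,p)-\theta(q,p_q^\star)\le H_{q,p}-\mathbb EH_{q,p}\le M_q. \tag{3}$$

Also $|Z_{q,p}-\langle q,p\rangle|\le M_q$. Therefore

$$\big|Z_{q,p}-\langle q,p_q^\star\rangle\big|\le2M_q\qquad\text{for every }p\in\mathcal B(q). \tag{4}$$

Apply (4) to the token that maximizes $Z_{q,p}$ over $\mathcal B(q)$, and average over $q$. The error in the theorem is then at most $2\operatorname{avg}_qM_q$. By Lemma A.1 with $n=3|P|$ and $a=\epsilon/2$, this exceeds $\epsilon$ with probability at most $3|P|e^{-\ell\epsilon^2/512}\le\delta$. □

**Remark 3.** *Inequality (4) passes to convex combinations of the tokens in $\mathcal B(q)$. By (2), the same event therefore gives $\big|\mathrm{FDE}(Q,P)-\mathrm{MaxSim}(Q,P)/|Q|\big|\le\epsilon$ for every choice of surrogates. This recovers the high-probability part of [5, Theorem 2.1], with $\log(3|P|/\delta)$ in place of $\log((|Q|+|P|)/(\epsilon\delta))$.*

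## C PROOF OF THEOREM 4.2

*Proof.* **Step 1: Centering.** The centroid $c(p)$ is the mean of $r\le d^{\max}$ unit vectors, one of which is $p$. So $\|p-c(p)\|\le2(r-1)/r$, which gives $\rho\le2(1-1/d^{\max})$.

Whether or not bucket $\phi(q)$ is empty, $\mathbb E_{\mathrm{surr}}\tilde p_{\phi(q)}$ is the centroid of $\mathcal B(q)$. Hence (2) gives

$$\Delta=\operatorname{avg}_q\max_{p\in\mathcal B(q)}\big\langle\psi(q),\psi(p-c(p))\big\rangle. \tag{5}$$

The terms in each maximum sum to zero, so $\Delta\ge0$. If $\rho=0$, then $\Delta=0$ and we are done.

**Step 2: The tail bound.** If $\rho>0$, let

$$\mathcal Y_q=\Big\{\Big\langle\psi(q),\psi\Big(\frac{p-c(p)}{\rho}\Big)\Big\rangle:p\in\mathcal B(q)\Big\}.$$

This family is fixed because $\phi$ is. By Lemma A.2, its members are $d_{\mathrm{proj}}$-averages with expectation at most $1$. So (5) gives $\Delta\le(1+M)\rho$, with $M$ as in Lemma A.1. That lemma, with $n=d^{\max}$ and $a=\epsilon$, yields

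$$\Pr\big(\Delta>(1+\epsilon)\rho\big)\le d^{\max}e^{-d_{\mathrm{proj}}\epsilon^2/128}\le\delta.\qquad\square$$
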